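# Smooth Calibration Without a Clock: How Much Recall Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Hart (2018) constructed a deterministic, stationary, smoothly calibrated procedure that recalls finitely many past actions and finitely many of its own past forecasts. We show that the past forecasts are not needed: smooth calibration is guaranteed by one fixed function of the last $R$ actions. We also determine how large $R$ must be. For accuracy $\varepsilon$, Lipschitz bound $L$, and dimension $m$, put $N=L^{m+1}/\varepsilon$. For small $\varepsilon$, the least possible $R$ is of order $N\log N$ when $m=1$, of order $N^2$ up to logarithmic factors when $m=2$, and of order $N^m$ up to a factor $\log^*N$ when $m\ge3$. Our procedure uses $O(N^m)$ distinct forecasts, which is optimal. As a consequence, smooth calibrated learning in games can be carried out with finite recall of the play alone.

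## 1 Introduction

How far back must a forecaster look? Suppose that each morning she is shown the weather of the last $R$ days and announces a chance of rain. She is not told the date, and she keeps no record of her earlier announcements. She would like to be *smoothly calibrated*: over the days when her forecast was near 30%, it should have rained about 30% of the time, and likewise for other forecasts, whatever the weather does.

The main theorem of Foster and Hart (2018) guarantees smooth calibration by a procedure that is deterministic, is stationary, has finite recall, and uses a finite grid of forecasts. Their forecaster, however, recalls her own recent forecasts as well as the recent weather. Each of those forecasts depended on earlier ones, so the distant past can still affect her. She could even use the last digits of her forecasts as a notebook, and then one period of recall is enough (Corollary 3). The distinction matters in games, where forecasts are not part of the play. For this reason Foster and Hart obtain Nash dynamics with finite *memory* rather than finite recall.

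We prove their theorem for a forecaster who sees only the recent weather, and we bound the recall she needs from both sides. With $N=L^{m+1}/\varepsilon$, and up to constant factors, the bounds are as follows.

| Dimension | Necessary recall | Sufficient recall |
|---|---|---|
| $m=1$ | $N\log N$ (for $\varepsilon\le L^{-3}$) | $N\log N$ |
| $m=2$ | $N^2$ | $N^2\log N\,\log^*N$ |
| $m\ge3$ | $N^m$ | $N^m\log^*N$ |

Here $\log^*N$ is the number of times $\log_2$ must be applied to $N$ to reach a value at most $1$.

The difficulty is that calibrated procedures in several dimensions work by offsetting their own past errors, and our forecaster does not know hers. If she restarted on fixed dates she could recompute them, but she has no calendar. We therefore extract a clock from the weather. When the recent weather is periodic, she predicts that the pattern will continue. When it is not, its irregularity singles out well-spaced days that she can recognize again later, and she restarts on those days.

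The lower bounds use the fact that such a forecaster repeats her mistakes whenever a stretch of weather is replayed.

Section 2 states the results. Sections 3 and 4 construct the procedure, Section 5 proves the lower bounds, and Section 6 treats games.

### 1.1 Literature

Calibration goes back to Dawid (1982) and Foster and Vohra (1998). Deterministic procedures for its continuous variants were given by Kakade and Foster (2004), Vovk, Takemura, and Shafer (2005), and Foster and Hart (2018, 2021). Recent quantitative work concerns the number of periods needed when recall is unrestricted. For binary events, the optimal average error against $1$-Lipschitz weights is of order $T^{-1/2}$ (Qiao and Zheng 2024; Arunachaleswaran, Collina, Roth, and Shi 2025; Ji and Gu 2026). Thus accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ periods, whereas we find that it takes recall of order only $\varepsilon^{-1}\log(1/\varepsilon)$.

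Apart from Foster and Hart (2018), the closest positive result is that of Mannor, Shamma, and Arslan (2007). They show that a recency-weighted average of past actions is weakly calibrated on all binary sequences; with more outcomes they need assumptions on the sequence. Our procedure for $m=1$ is a truncation of theirs, and in that dimension our contribution is the matching lower bound.

Bounded recall has been studied for regret and approachability by Zapechelnyuk (2008) and Lehrer and Solan (2009), where a player also recalls his own moves. Our notion of recall is that of Schneider and Vodrahalli (2024); see also the time-local algorithms of Pacut et al. (2021), who relate this model to distributed computing. Schneider and Vodrahalli obtain optimal regret by averaging over all restart times. That argument uses the linearity of payoffs and does not carry over to calibration. We know of no earlier deterministic procedure of this kind that is smoothly calibrated for $m\ge2$, and of no earlier lower bound on its recall.

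Several tools are borrowed. Lemma 5 is the kernel method of Vovk, Takemura, and Shafer (2005), with a suitable kernel. Lemma 6 is a quantitative form of the marker lemma of Krieger (1982), obtained by the color reduction of Cole and Vishkin (1986). Section 5.2 adapts the hidden paths that Hirsch, Papadimitriou, and Vavasis (1989) used for fixed-point computation. The first step in Section 5.3 uses an opponent who reacts to the cumulative forecasting error, as in Ji and Gu (2026).

## 2 Model and Results

### 2.1 Calibration Scores

Let $C\subset\mathbb R^m$ be a compact convex set of *forecasts*, of diameter $\alpha>0$, and let $A\subseteq C$ be a nonempty set of *actions*. In period $t$ the forecaster chooses $c_t\in C$ and her opponent chooses $a_t\in A$. The *error* is $b_t:=a_t-c_t$. Norms are Euclidean, and $\mathcal L(f)$ is the Lipschitz constant of $f$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $A$ and $C$ (and thus on $m$).

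An *$L$-smoothing function* is a map $\Lambda:C\times C\to[0,1]$ with $\Lambda(z,z)=1$ and $\mathcal L(\Lambda(\cdot,z))\le L$ for all $z$. Its score is
$$
K_T^\Lambda:=\frac1T\sum_{t=1}^T\frac{\big\|\sum_{s=1}^T\Lambda(c_s,c_t)\,b_s\big\|}{\sum_{s=1}^T\Lambda(c_s,c_t)}. \tag{1}
$$
As in Foster and Hart (2018), a deterministic procedure is *$(\varepsilon,L)$-smoothly calibrated* if there is $T_0$ such that $K_T^\Lambda\le\varepsilon$ for all $T>T_0$, all action sequences, and all $L$-smoothing functions $\Lambda$. Since all action sequences are covered, the guarantee is *leaky*: it survives when the opponent sees $c_t$ before choosing $a_t$.

Let $W_L$ be the set of $L$-Lipschitz functions $w:C\to[0,1]$. The *weak calibration score* is
$$
S_T^L:=\sup_{w\in W_L}\Big\|\frac1T\sum_{t=1}^Tw(c_t)\,b_t\Big\|.
$$

### 2.2 Window Procedures

For an integer $R\ge1$, an *$R$-window procedure* is a function $\sigma:A^R\to C$, used as
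$$
c_t=\sigma(a_{t-R},\dots,a_{t-1}).
$$
We put $a_t=a_*$ for $t\le0$, where $a_*\in A$ is fixed. Such a procedure is deterministic, leaky, and stationary, and it has recall $R$ in the sense of Foster and Hart. Their definition allows $\sigma$ to depend on $c_{t-R},\dots,c_{t-1}$ as well.

### 2.3 Results

Throughout, $0<\varepsilon\le1/2$, $L\ge1$, and $N:=L^{m+1}/\varepsilon$.

**Theorem 1.** *There is an $(\varepsilon,L)$-smoothly calibrated $R$-window procedure that uses $O(N^m)$ distinct forecasts and has*
$$
R=\begin{cases}O(N\log N),&m=1,\\ O(N^2\log N\,\log^*N),&m=2,\\ O(N^m\log^*N),&m\ge3.\end{cases}
$$

**Theorem 2.** *Assume that $C=\operatorname{conv}A$ has nonempty interior. There is $\varepsilon_0>0$, depending only on $A$, such that for $\varepsilon\le\varepsilon_0$ every $(\varepsilon,L)$-smoothly calibrated $R$-window procedure satisfies the following.*

1. *It uses $\Omega(N^m)$ distinct forecasts.*
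2. *If $m\ge2$, then $R=\Omega(N^m)$.*
3. *If $m=1$ and $\varepsilon\le L^{-3}$, then $R=\Omega(N\log N)$.*

For probability forecasts over $k$ outcomes, both theorems apply with $m=k-1$, by working in the affine hull of the simplex.

When past forecasts may be recalled too, the recall can be reduced to a single period, at the price of a much larger grid.

**Corollary 3.** *There is an $(\varepsilon,L)$-smoothly calibrated procedure with finitely many forecasts that has the form $c_t=\tilde\sigma(c_{t-1},a_{t-1})$ for all $t>1$.*

We first obtain weak calibration from a window (Theorem 4), and pass to smooth calibration by Lemma 7. A converse to that lemma (Proposition 8) is the starting point for all the lower bounds.

## 3 Weak Calibration from a Window

**Theorem 4.** *For every $0<\delta\le1/2$ there are $T_0$ and an $R$-window procedure with $O(\delta^{-m})$ distinct forecasts such that $S_T^L=O(L\delta)$ for all $L\ge1$, all $T\ge T_0$, and all action sequences. The recall $R$ satisfies the bounds of Theorem 1 with $1/\delta$ in place of $N$.*

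We begin by rounding. Moving $a$ and $c$ within $C$ by $O(\delta)$ changes $w(c)(a-c)$ by $O(L\delta)$, for every $w\in W_L$. Fix a rule that rounds each action, with error at most $\delta$, to a subset of $A$ with $q=O(\delta^{-m})$ elements. Let $x_t$ be the rounding of $a_t$. It suffices to find $y_t\in C$, a fixed function of $x_{t-R},\dots,x_{t-1}$, such that
$$
\Big\|\sum_{t=1}^Tw(y_t)(x_t-y_t)\Big\|=O(L\delta T)\qquad\text{for all }w\in W_L\text{ and }T\ge T_0. \tag{2}
$$
The forecast $c_t$ is then the rounding of $y_t$ to a $\delta$-grid of $C$ with $O(\delta^{-m})$ points.

### 3.1 Discounted Averages

**Proof of Theorem 4 for $m=1$.** Put $\bar y_t:=\delta\sum_{j\ge1}(1-\delta)^{j-1}x_{t-j}\in C$, so that $\bar y_{t+1}-\bar y_t=\delta(x_t-\bar y_t)$. If $W$ is a primitive of $w\in W_L$, then
$$
\big|W(\bar y_{t+1})-W(\bar y_t)-\delta\,w(\bar y_t)(x_t-\bar y_t)\big|\le L\delta^2\alpha^2/2.
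$$
Summing over $t$ and dividing by $\delta$ gives
$$
\Big|\sum_{t=1}^Tw(\bar y_t)(x_t-\bar y_t)\Big|\le\frac\alpha\delta+\frac{L\delta\alpha^2T}2.
$$
Let $R:=\lceil\delta^{-1}\ln(1/\delta)\rceil$, and define $y_t$ as $\bar y_t$ with $a_*$ in place of $x_{t-j}$ for all $j>R$. Then $|y_t-\bar y_t|\le\alpha(1-\delta)^R\le\alpha\delta$, and (2) follows with $T_0=\delta^{-2}$. $\square$

For the rest of this section, $m\ge2$.

### 3.2 A Single Run

Put $\kappa:=\ln(1/\delta)$ if $m=2$, and $\kappa:=\delta^{2-m}$ if $m\ge3$. Let $n$ be the least power of $2$ with $n\ge\kappa/\delta^2$. Note that $n\ge1/\delta$.

**Lemma 5.** *There is a deterministic procedure $\tau$, with unrestricted recall, such that $\|\sum_{t=1}^kw(c_t)b_t\|=O(L\delta n)$ for all action sequences, all $k\le n$, all $L\ge1$, and all $w\in W_L$.*

**Proof.** Translating and rescaling affect only the constants, so assume $C\subseteq[0,1]^m$.

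*(i) The procedure.* For $j\in\mathbb Z^m$ put
$$
g_j:=\exp(-\pi^2\delta^2\|j\|^2/2),\qquad\beta_j:=\frac{g_j^2}{1+\pi^2\|j\|^2},
$$
and let $\Gamma(c,c'):=\sum_j\beta_j\cos(\pi j\cdot(c-c'))$. There are $O(\ell^{m-1})$ vectors $j$ with $\|j\|_\infty=\ell\ge1$, and so
$$
\Gamma(c,c)=O\Big(1+\sum_{\ell\ge1}\ell^{m-3}e^{-\delta^2\ell^2}\Big)=O(\kappa).
$$
Let $G_t(c):=\sum_{s<t}\Gamma(c,c_s)b_s$. The map that sends $c\in C$ to the projection of $c+G_t(c)$ on $C$ is continuous, and so has a fixed point by Brouwer's theorem. The procedure $\tau$ selects one such point $c_t$ for each history. Then $G_t(c_t)\cdot(a-c_t)\le0$ for all $a\in C$. Writing $E_j:=\sum_{t\le k}e^{i\pi j\cdot c_t}b_t$, we get
$$
\sum_j\beta_j\|E_j\|^2=\sum_{t\le k}\Big(\Gamma(c_t,c_t)\|b_t\|^2+2G_t(c_t)\cdot b_t\Big)=O(\kappa n). \tag{3}
$$

*(ii) Lipschitz weights.* Extend $w\in W_L$ to $[0,1]^m$ by projecting on $C$, and then to $\mathbb R^m$ by reflections. The extension is $L$-Lipschitz and has period $2$ in each coordinate. By Parseval's identity for $w$ and its gradient, its Fourier coefficients satisfy
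$$
\sum_j(1+\pi^2\|j\|^2)|\hat w_j|^2\le1+L^2.
$$
For a standard normal vector $Z$, let
$$
\tilde w(c):=\mathbb E\,w(c+\delta Z)=\sum_j\hat w_jg_je^{i\pi j\cdot c}.
$$
Then $|w-\tilde w|\le L\delta\sqrt m$. By the Cauchy–Schwarz inequality and (3),
$$
\Big\|\sum_{t\le k}\tilde w(c_t)b_t\Big\|\le\sum_j|\hat w_j|\,g_j\|E_j\|=O(L\sqrt{\kappa n}).
$$
Since $\sqrt{\kappa n}\le\delta n$, the lemma follows. $\square$

### 3.3 Markers

Let $(x_t)_{t\in\mathbb Z}$ be any sequence of rounded actions. Call $t$ *periodic* if there is $p\in\{1,\dots,n\}$ such that $x_s=x_{s-p}$ whenever both $s$ and $s-p$ lie in $[t-3n,t-1]$. Let $p(t)$ be the least such $p$. Otherwise call $t$ *aperiodic*.

**Lemma 6.** *There are an integer $D\ge4n$, with $D=O(n\log^*(qn))$, and a rule that assigns to each sequence a set $M$ of aperiodic times, such that:*

1. *distinct elements of $M$ are at least $n$ apart;*
2. *every aperiodic time is at distance less than $2n$ from $M$;*
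3. *whether $t\in M$ is a function of $(x_{t-D},\dots,x_{t+D})$, the same function for all $t$.*

**Proof.** Label each time $t$ by the word $(x_{t-3n},\dots,x_{t-1})$. If $t<t'\le t+n$ have the same label, then $t'$ is periodic, with $p=t'-t$. Hence aperiodic times at distance at most $n$ have different labels.

Let $M_0$ be the set of aperiodic times. Suppose that $2^{j+1}\le n$ and that the points of $M_j\subseteq M_0$ are at least $2^j$ apart. Join two of them if their distance is less than $2^{j+1}$. Only consecutive points can be joined, so the graph is a union of finite or infinite paths. The labels color it properly with at most $q^{3n}$ colors.

Write the colors in binary and recolor all vertices simultaneously. A vertex takes the first position $i$ at which its color differs from that of its left neighbor, with $i=1$ if it has no left neighbor. Its new color is the pair consisting of $i$ and its own $i$-th bit. Two neighbors that take the same $i$ have different bits there, so the new coloring is proper. The number of colors drops from $Q$ to at most $2\lceil\log_2Q\rceil$. After $O(\log^*(q^{3n}))=O(\log^*(qn))$ such steps, at most six colors remain.

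Now go through the six colors in order, selecting every vertex of the current color that has no selected neighbor. Let $M_{j+1}$ be the set of selected vertices. Its points are at least $2^{j+1}$ apart, and every point of $M_j$ is at distance less than $2^{j+1}$ from it.

Put $M:=M_{\log_2n}$. Property 1 is immediate, and property 2 follows from $\sum_{j<\log_2n}2^{j+1}<2n$. At level $j$ there are $O(\log^*(qn))$ steps, each of which consults only times within distance $2^{j+1}$, and no step uses the value of $t$. Summing over $j$ gives property 3. $\square$

### 3.4 Restarting Without a Clock

Membership in $M$ depends on future actions, so we use the markers with a delay. After a long periodic stretch there may be no recent marker, and then the end of that stretch serves instead.

**Proof of Theorem 4 for $m\ge2$.**

*(i) Anchors.* Call $t$ an *anchor* if

- (a) $t-D-1\in M$, or
- (b) $t$ is aperiodic and $t-n,\dots,t-1$ are all periodic.

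Whether $t$ is an anchor is determined by $x_{t-2D-1},\dots,x_{t-1}$. Two anchors of the same kind are at least $n$ apart.

We claim that for every aperiodic $t$ there is an anchor in $[t-H,t]$, where $H:=D+5n$. Suppose that this interval contains no anchor of kind (b). Then each aperiodic time in it is preceded, within $n$ periods, by another aperiodic time. Stepping back from $t$, we reach an aperiodic $s\in[t-D-3n,\,t-D-2n]$. By Lemma 6 there is $s'\in M$ with $|s'-s|\le2n-1$. Then $s'+D+1$ is an anchor in $[t-5n,t]$, proving the claim.

*(ii) The procedure.* Call $t$ a *restart* if there is an anchor $s\le t$ and, for the last such anchor, $t-s$ is divisible by $n$. Define $y_t$ as follows.

- If $t$ is periodic, put $y_t:=x_{t-p(t)}$.
- If $t$ is aperiodic, let $s\le t$ be the last restart, so that $s>t-n$. Start $\tau$ afresh, and feed it in order the actions $x_u$ at the aperiodic times $u\in[s,t-1]$. Let $y_t$ be its next forecast.

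Because $\tau$ is deterministic, its earlier forecasts are recomputed in this simulation and need not be recalled. By (i), $y_t$ is a fixed function of the last $R:=H+2D+1$ rounded actions. Thus $R=O(n\log^*(1/\delta))$, as required.

*(iii) Aperiodic times.* The aperiodic times that share the same last restart form a single run of $\tau$, of length at most $n$. Restarts that are not anchors are at least $n$ apart, and so are the anchors of each kind. Hence, for $T\ge n$, the aperiodic times in $[1,T]$ split into $O(T/n)$ runs, the last of which may be cut short. (All times $t\le1$ are periodic.) By Lemma 5, these runs contribute $O(L\delta T)$ to (2).

*(iv) Periodic times.* Suppose that $t<t'\le t+n$ are both periodic, and put $p=p(t)$ and $p'=p(t')$. Using periodicity at $t'$, then at $t$, and then at $t'$ again, we get
$$
x_t=x_{t-p'}=x_{t-p'-p}=x_{t-p}=y_t.
$$
The third equality is legitimate because $t-p'-p\ge t'-3n$. It follows that the periodic times with $y_t\ne x_t$ are more than $n$ apart. For $T\ge n$ they contribute $O(T/n)=O(\delta T)$. This proves (2) with $T_0=n$. $\square$

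## 4 Smooth Calibration

### 4.1 From Weak to Smooth

The next lemma uses the same partition as Lemma 11 of Foster and Hart (2018), but avoids the square root that appears there.

**Lemma 7.** *For every $L$-smoothing function $\Lambda$ we have $K_T^\Lambda=O(L^mS_T^L)$.*

**Proof.** Partition $C$ into $O(L^m)$ cells of diameter at most $1/(2L)$. Within a cell, $\Lambda\ge1/2$. Suppose that a cell contains $c_t$ for exactly $k\ge1$ indices $t\le T$. Each of the corresponding $k$ fractions in (1) has numerator at most $TS_T^L$ and denominator at least $k/2$. The cell therefore contributes at most $2S_T^L$ to $K_T^\Lambda$. $\square$

**Proof of Theorem 1.** Theorem 4 and Lemma 7 give $K_T^\Lambda=O(L^{m+1}\delta)$. Take $\delta$ to be a small enough constant multiple of $1/N$. $\square$

**Proof of Corollary 3.** The forecast just constructed is a function of the state $(x_{t-R},\dots,x_{t-1})$, which takes finitely many values. Move the forecast at each state by at most $\delta$ within $C$, so that different states get different forecasts. This preserves $S_T^L=O(L\delta)$. Now $c_{t-1}$ reveals the previous state, which together with $a_{t-1}$ determines the current one. Choose $\delta$ as in the preceding proof. $\square$

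### 4.2 From Smooth to Weak

In this subsection and in Section 5, $C=\operatorname{conv}A$ has nonempty interior, and $\sigma$ is an $(\varepsilon,L)$-smoothly calibrated $R$-window procedure.

After a translation, there are a finite set $A_0\subseteq A$ and $r>0$ such that $\operatorname{conv}A_0$ contains the ball $\mathbb B(0,2r)$. For each $v\in\mathbb R^m$ fix a maximizer $a(v)\in A_0$ of $v\cdot a$. Then
$$
v\cdot a(v)\ge2r\|v\|. \tag{4}
$$

A *cycle* is a finite word of actions, repeated forever. After $R$ periods the forecasts repeat as well. Sums and averages *over the cycle* refer to one repetition of the word from then on. Any stretch of play that leads from a window back to the same window gives a cycle with the same forecasts.

**Proposition 8.** *There is a constant $\gamma$ such that, if $\varepsilon\le r/4$, then for every cycle and every Lipschitz $f:C\to\mathbb R^m$, the average of $f(c_t)\cdot b_t$ over the cycle is at most*
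$$
\gamma\big(\varepsilon\|f\|_\infty+\mathcal L(f)/N\big)
$$
*in absolute value.*

The idea is to mix the given cycle with others that spread the forecasts over a ball. The denominators in (1) are then typically of order $TL^{-m}$, so the score detects perturbations of $\Lambda$ of height $L^{-m}$.

**Proof.** *(i) Mixtures of cycles.* Identify a cycle with the empirical distribution of $(c,b)$ over it. For every finite mixture $P$ of cycles and every $L$-smoothing function $\Lambda$,
$$
\sum_zP(c=z)\,\frac{\|\mathbb E_P[\Lambda(c,z)b]\|}{\mathbb E_P[\Lambda(c,z)]}\le\varepsilon, \tag{5}
$$
where $z$ ranges over the forecasts of positive probability. To see this, play the cycles one after another for the appropriate fractions of $T$ periods. The empirical distribution converges to $P$ in total variation as $T\to\infty$. Drop from (1) the terms whose forecast has $P$-probability zero, and pass to the limit.

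*(ii) Attracting the forecasts to a point.* Fix $y\in\mathbb B(0,r)$, and let the opponent answer each forecast $c$ by $a(y-c)$. Since $A_0$ is finite, the play enters a cycle $P_y$. For $c\ne y$ let $u_c:=(y-c)/\|y-c\|$. By (4), along this cycle
$$
u_c\cdot b=u_c\cdot(a-y)+\|y-c\|\ge r\qquad\text{whenever }c\ne y. \tag{6}
$$
Put $\Delta(c,z):=[1-(L/2)\|c-z\|]_+$ and $k:=8\alpha/r$. If $\|z-y\|\ge k/L$ and $\Delta(c,z)>0$, then $c\ne y$ and
$$
\|u_c-u_z\|\le\frac{2\|c-z\|}{\|z-y\|}\le\frac r{2\alpha}.
$$
Hence $u_z\cdot b\ge r/2$. For $P=P_y$ and $\Lambda=\Delta$, the fraction in (5) is therefore at least $r/2$ at every such $z$. It follows that
$$
P_y(\|c-y\|\ge k/L)\le2\varepsilon/r\le1/2.
$$

*(iii) Spreading the forecasts.* Let $Y$ be a maximal $(1/L)$-separated subset of $\mathbb B(0,r)$. Comparing volumes gives $|Y|\ge(rL)^m$. Let $\bar P$ be the average of the $P_y$ over $y\in Y$, and put
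$$
\lambda(z):=\frac1{|Y|}\sum_{y\in Y}P_y(c=z)\,\mathbf 1_{\|z-y\|<k/L}.
$$
Then $\lambda(z)\le\bar P(c=z)$ and $\sum_z\lambda(z)\ge1/2$. A ball of radius $(k+2)/L$ contains at most $(2k+5)^m$ points of $Y$. With $h:=L^{-m}/2$, this gives
$$
\sum_z\lambda(z)\Delta(c,z)=O(h)\qquad\text{for all }c\in C. \tag{7}
$$

*(iv) Perturbing the smoothing function.* For $w\in W_{L^{m+1}}$ put
$$
\Lambda(c,z):=\frac{\Delta(c,z)+hw(c)}{1+hw(z)}.
$$
This is an $L$-smoothing function. Indeed, both $\Delta(\cdot,z)$ and $hw$ are $(L/2)$-Lipschitz. Moreover, $\Lambda\le1$ is clear when $\Delta(c,z)=0$, and otherwise it follows from $hw(c)\le hw(z)+1-\Delta(c,z)$.

Let $P$ be a finite mixture of cycles, and put $Q:=(P+\bar P)/2$ and $d(z):=\mathbb E_Q[\Delta(c,z)]+h$. Write $hw=(\Delta+hw)-\Delta$. By the triangle inequality, $h\|\mathbb E_Q[w(c)b]\|/d(z)$ is at most the sum of the two fractions at $z$ that (5) gives for $Q$, one with $\Lambda$ and one with $\Delta$. Since $\lambda(z)\le2Q(c=z)$,
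$$
h\,\|\mathbb E_Q[w(c)b]\|\sum_z\frac{\lambda(z)}{d(z)}\le4\varepsilon.
$$
By (7), $\sum_z\lambda(z)d(z)=O(h)$. The Cauchy–Schwarz inequality then gives $\sum_z\lambda(z)/d(z)=\Omega(1/h)$, and so $\|\mathbb E_Q[w(c)b]\|=O(\varepsilon)$.

Taking $P=\bar P$ gives this bound for $\bar P$. It then holds for every $P$, because $P=2Q-\bar P$. Finally, the positive and negative parts of each coordinate of $f$ are members of $W_{L^{m+1}}$ multiplied by $\|f\|_\infty+\mathcal L(f)/L^{m+1}$. Summing over these $2m$ functions completes the proof. $\square$

## 5 Lower Bounds

We prove the three parts of Theorem 2 in turn, always taking $\varepsilon_0\le r/4$.

### 5.1 The Number of Forecasts

**Proof of Theorem 2, part 1.** Suppose that $\sigma$ takes no value within distance $\xi>0$ of some $y\in\mathbb B(0,r)$. The function $f(c):=(y-c)/\max\{\|y-c\|,\xi\}$ has $\|f\|_\infty\le1$ and $\mathcal L(f)\le1/\xi$. Apply Proposition 8 to the cycle $P_y$. By (6),
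$$
r\le\gamma\big(\varepsilon+1/(N\xi)\big).
$$
For small $\varepsilon_0$ this forces $\xi=O(1/N)$. Thus balls of radius $O(1/N)$ around the values of $\sigma$ cover $\mathbb B(0,r)$, and there must be $\Omega(N^m)$ of them. $\square$

### 5.2 Two or More Dimensions

An opponent who pushes in the direction of a vector field $f$ makes $f(c_t)\cdot b_t$ large, unless the forecast is near a zero of $f$. We let the zero travel along a random path, so that the forecaster rarely meets it. The field changes only along the path, and so the final field agrees with most of the earlier pushes. The whole stretch can then be replayed as a cycle.

Let $e_1,\dots,e_m$ be the unit coordinate vectors. For $z\in\mathbb Z^m$ put $Q_z:=z+[-\frac12,\frac12]^m$, and let $\mathcal K$ be the cone $\{x:x_1=\|x\|_\infty\}$. A finite nearest-neighbor walk in $\mathbb Z^m$ is *admissible* if its first step goes from $0$ to $e_1$, every vertex $z$ after the initial one has $Q_z\subseteq\mathcal K$, and no edge is used more than twice. The walk *visits* the cubes of its vertices. The following lemma is proved in the Appendix.

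**Lemma 9.** *Let $m\ge2$. One can assign to each admissible walk $\pi$ a map $F_\pi:\mathbb R^m\to\mathbb B(0,1)$, with $\mathcal L(F_\pi)$ bounded by a constant depending only on $m$, such that:*

1. *$\|F_\pi(x)\|=1$ outside the last cube of $\pi$;*
2. *$F_\pi(x)\cdot x\le0$ outside the cubes visited by $\pi$;*
3. *if $\pi'$ extends $\pi$, then $F_{\pi'}=F_\pi$ outside the cubes that $\pi'$ visits from the last vertex of $\pi$ on.*

**Proof of Theorem 2, part 2.**

*(i) A random walk.* Fix an integer $k=O(1)$ such that $p:=2^{m+1}m/k$ satisfies $p(r+\alpha)\le r/2$. Let $\ell$ be the least positive integer with $n:=\ell^m-1\ge4\alpha R/r$. Then $\ell=O(R^{1/m})$ and $n\ge R$.

Divide
$$
\{k\ell+1,\dots,2k\ell\}\times\{0,\dots,k\ell-1\}^{m-1}
$$
into $\ell^m$ boxes with $k$ lattice points on each side. List them as $\mathcal B_0,\dots,\mathcal B_n$ in back-and-forth order, so that consecutive boxes are adjacent along a face and $\mathcal B_0$ contains $z_0:=(k\ell+1)e_1$. For $t=1,\dots,n$, choose $z_t\in\mathcal B_t$ uniformly and independently.

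The walk goes straight from $0$ to $z_0$. Its $t$-th *leg* then goes from $z_{t-1}$ to $z_t$, correcting coordinates $1,\dots,m$ in this order. That leg is self-avoiding and stays in $\mathcal B_{t-1}\cup\mathcal B_t$. Hence the walk $\pi_t$ that ends with leg $t$ is admissible.

Fix $t\ge1$ and a lattice point $z$. At most two legs can contain $z$. Leg $s>t$ contains $z$ only if, for some $i$, the point $z$ agrees with $z_s$ in the coordinates before $i$ and with $z_{s-1}$ in those after $i$. This has probability at most $mk^{-(m-1)}\le m/k$. So the part of $\pi_n$ from the end of $\pi_t$ on contains $z$ with probability at most $2m/k$. The same bound holds for $t=n$, when that part is the single point $z_n$. A point of $\mathbb R^m$ lies in at most $2^m$ cubes. Thus, for every fixed $x$,
$$
\mathbb P\big(x\text{ lies in a cube visited from the end of }\pi_t\text{ on}\big)\le p. \tag{8}
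$$
This event depends only on $z_t,\dots,z_n$.

*(ii) The opponent.* Put $\xi:=r/(3k\ell\sqrt m)$, so that scaling by $\xi$ maps all visited cubes into $\mathbb B(0,r)$. Let $f_t(c):=F_{\pi_t}(c/\xi)$ and $f:=f_n$. Then $\|f\|_\infty\le1$ and $\mathcal L(f)=O(\ell)$. Also $f_t(c)\cdot c\le r$ for all $c$: this is clear inside $\mathbb B(0,r)$, and outside it follows from property 2.

The opponent first plays $a_*$ for $R$ periods. In the next $n$ periods, which we number $t=1,\dots,n$, he plays $a_t:=a(f_t(c_t))$.

The forecast $c_t$ depends only on $z_1,\dots,z_{t-1}$. By independence, (8), and properties 1 and 3, with probability at least $1-p$ the vector $f(c_t)$ equals $f_t(c_t)$ and has norm $1$. In that case (4) gives $f(c_t)\cdot b_t\ge2r-r=r$. In every case $f(c_t)\cdot b_t\ge-\alpha$. Hence $\mathbb E[f(c_t)\cdot b_t]\ge r/2$, and for some realization of the walk
$$
\sum_{t=1}^nf(c_t)\cdot b_t\ge rn/2.
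$$

*(iii) Replaying.* Fix that realization, and regard its $R+n$ actions as a cycle. The $R$ copies of $a_*$ restore the window, so the forecasts in the other $n$ periods are the same in every repetition. The average of $f(c_t)\cdot b_t$ over the cycle is therefore at least
$$
\frac{rn/2-\alpha R}{n+R}\ge\frac r8.
$$
Proposition 8 gives $r/8\le\gamma\varepsilon+O(\ell/N)$. For small $\varepsilon_0$ this implies $\ell=\Omega(N)$, and so $R=\Omega(N^m)$. $\square$

### 5.3 One Dimension

The logarithm comes from inertia. We first show that when a long dry spell is followed by constant rain, the forecaster must accumulate a total error of order at least $N$ while she adjusts. Comparing this transition with transitions to rain of probability $\theta$, and averaging over $\theta$, then shows that adjusting takes order at least $N\log N$ periods.

**Proof of Theorem 2, part 3.** The endpoints of $C$ belong to $A$. An affine change of variable alters only the constant in Proposition 8, so assume that $C=[0,1]$. Put $J:=\lceil L^2\rceil$ and $\omega:=1/(4J)$. Then there is a constant multiple $s$ of $\varepsilon$ such that, over every cycle $u$ of length $|u|$,
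$$
\Big|\sum_tf(c_t)b_t\Big|\le s\,|u|\,\big(\|f\|_\infty+\omega\mathcal L(f)\big). \tag{9}
$$
Take $\varepsilon_0$ small enough that $\eta:=10^4s\le1$ and $s\le\sqrt\varepsilon$.

The assumption $\varepsilon\le L^{-3}$ gives $N\le\varepsilon^{-5/3}$, and thus $N\log N=O(\varepsilon^{-2})$. We may therefore assume that
$$
R\le\frac1{56\,\eta s}, \tag{10}
$$
since otherwise $R=\Omega(\varepsilon^{-2})$ and we are done.

For binary words $u$ and $v$ with $|v|\ge R$, let $[u\mid v]_f$ be the sum of $f(c_t)b_t$ over the periods of $u$, when $u$ is played right after $v$. Let $\mathbf 0$ and $\mathbf 1$ be the constant words of length $R$, and put
$$
\rho(f):=[\mathbf 1\mid\mathbf 0]_f.
$$
The errors in this sum are $1-c_t\ge0$, so $\rho$ is integration against a nonnegative measure on $[0,1]$.

*(i) A large error can be forced near any point of $[1/4,3/4]$.* Divide $[1/4,3/4]$ into $J$ intervals of length $2\omega$, and let $\theta$ be the midpoint of one of them. Put
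$$
\varphi(c):=[1-|c-\theta|/\omega]_+,\qquad g(c):=\operatorname{sign}(\theta-c)\,(1-\varphi(c)).
$$
For both functions the right-hand side of (9) is at most $2s|u|$. Let $n:=\lceil512/\eta^2\rceil$. We claim that there are binary words $v$ and $u$ with
$$
|v|=R,\qquad|u|\le n,\qquad\big|[u\mid v]_\varphi\big|>1/\eta. \tag{11}
$$

Suppose not. Starting from any binary window, let the opponent play $n$ periods as follows. Put
$$
B_0:=0,\qquad B_t:=B_{t-1}+\varphi(c_t)b_t,\qquad G_t:=g(c_t)+\eta B_{t-1}\varphi(c_t).
$$
He plays $a_t=1$ if $G_t>0$, and $a_t=0$ otherwise. Then $G_tb_t=|G_t||b_t|$. Also $|b_t|\ge1/4$, because he plays $1$ when $c_t<1/4$ and $0$ when $c_t>3/4$. Expanding $B_t^2$ gives
$$
g(c_t)b_t=|G_t||b_t|+\frac\eta2\varphi(c_t)^2b_t^2-\frac\eta2\big(B_t^2-B_{t-1}^2\big).
$$
Since (11) fails, $|B_t|\le1/\eta$ for all $t\le n$, and so $|G_t|\ge1-2\varphi(c_t)$. If $\varphi(c_t)\le1/4$, the first term on the right is at least $1/8$. Otherwise the second is at least $\eta/512$. Summing,
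$$
\sum_{t=1}^ng(c_t)b_t\ge\frac{n\eta}{512}-\frac1{2\eta}\ge\frac{n\eta}{1024}>2sn.
$$
Play such stretches one after another until a starting window recurs. The resulting cycle violates (9), which proves the claim.

*(ii) The measure $\rho$ is large.* In this step all sums are taken with $f=\varphi$. Let $y$ be a binary word with $|y|\ge R$. Since $[\mathbf 0\mid y]\le0$, applying (9) to the cycle $y\mathbf 0$ gives
$$
[y\mid\mathbf 0]\ge-2s(|y|+R).
$$
The sum over the cycle $y\mathbf{10}$, minus the sum over the cycle $\mathbf{10}$, equals $[y\mid\mathbf 0]+[\mathbf 1\mid y]-\rho(\varphi)$. Since $[\mathbf 1\mid y]\ge0$, (9) gives
$$
[y\mid\mathbf 0]\le\rho(\varphi)+2s(|y|+4R).
$$
Now $[u\mid v]=[vu\mid\mathbf 0]-[v\mid\mathbf 0]$. For the words in (11), the last two bounds imply
$$
1/\eta<\rho(\varphi)+4sn+14sR.
$$
Here $4sn\le2052s/\eta^2\le1/(4\eta)$, and $14sR\le1/(4\eta)$ by (10). Thus $\rho(\varphi)\ge1/(2\eta)$. The $J$ functions $\varphi$ add up to at most $1$, so the total mass of $\rho$ satisfies
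$$
\rho(1)\ge\frac J{2\eta}=\Omega(N). \tag{12}
$$

*(iii) The logarithm.* For $\theta\in[0,1]$ put $\psi_\theta(c):=1/(\sqrt s+|c-\theta|)$, and now take all sums with $f=\psi_\theta$. Both $\|\psi_\theta\|_\infty$ and $\mathcal L(\psi_\theta)$ are at most $1/s$, so the right-hand side of (9) is at most $2|u|$.

Let $y$ be a binary word of length $R$. The sums over the cycles $\mathbf{10}$, $y\mathbf{10}$, and $y\mathbf 1$ are, respectively,
$$
\rho(\psi_\theta)+[\mathbf 0\mid\mathbf 1],\qquad[y\mid\mathbf 0]+[\mathbf 1\mid y]+[\mathbf 0\mid\mathbf 1],\qquad[y\mid\mathbf 1]+[\mathbf 1\mid y].
$$
Their absolute values are at most $4R$, $6R$, and $4R$. Adding the first and third and subtracting the second yields
$$
\rho(\psi_\theta)\le14R+[y\mid\mathbf 0]-[y\mid\mathbf 1].
$$
Draw the letters of $y$ independently, each equal to $1$ with probability $\theta$. Each of the $2R$ terms in the last two sums has expectation $\mathbb E[\psi_\theta(c_t)(\theta-c_t)]\in[-1,1]$. Hence $\rho(\psi_\theta)\le16R$.

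Finally, for every $c\in[0,1]$,
$$
\int_0^1\psi_\theta(c)\,d\theta\ge\ln\big(1+1/\sqrt s\big)\ge\tfrac12\ln(1/s).
$$
Integrating over $\theta$ and using (12) gives
$$
R\ge\frac{\rho(1)\ln(1/s)}{32}=\Omega\big(N\log(1/\varepsilon)\big)=\Omega(N\log N).\qquad\square
$$

**Remarks.** *(a) Remaining gaps.* We do not know whether the factor $\log^*N$ is necessary for $m\ge2$. It enters only through Lemma 6. For $m=2$ we also do not know whether the factor $\log N$, which enters through Lemma 5, is necessary.

*(b) Dependence on $L$.* The constants in Theorems 1 and 2 do not depend on $L$. For $m=1$ we have proved the lower bound on $R$ only in the range $\varepsilon\le L^{-3}$, which for each fixed $L$ includes all small $\varepsilon$.

## 6 Nash Dynamics with Finite Recall

Fix finitely many players, their finite action sets $A^i$, and a bound $U$ on the absolute values of payoffs. Put $A:=\prod_iA^i$ and $C:=\prod_i\Delta(A^i)$, identifying pure actions with unit vectors. A dynamic is *uncoupled* if no player's behavior depends on the other players' payoff functions.

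**Corollary 10.** *For every $\varepsilon>0$ there are $R$ and an uncoupled smooth calibrated learning dynamic in which each player's mixed action is a fixed function of the last $R$ action profiles, with the following property. In every game with payoffs bounded by $U$, almost surely, the periods in which the profile of mixed actions is a Nash $\varepsilon$-equilibrium have lower density at least $1-\varepsilon$.*

**Proof.** Theorem 15 of Foster and Hart (2018) provides parameters $(\varepsilon_c,L_c)$ and approximate best-reply maps $g^i:C\to\Delta(A^i)$, where $g^i$ depends only on the payoff function of player $i$. It states that the above property holds whenever all players compute $c_t$ by the same deterministic $(\varepsilon_c,L_c)$-smoothly calibrated procedure and each player $i$ plays $g^i(c_t)$. Take the procedure $\sigma$ of Theorem 1. Player $i$ then plays $g^i(\sigma(a_{t-R},\dots,a_{t-1}))$. $\square$

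**Remarks.** *(a) Recall and memory.* In Remark (e) of their Section 6, Foster and Hart need either a private memory of past forecasts or an artificial player who plays them. Corollary 10 needs neither.

*(b) Exceptional periods.* The conclusion cannot be strengthened to almost sure convergence of the mixed actions to Nash $\varepsilon$-equilibria in all games. For small $\varepsilon$, Hart and Mas-Colell (2006) show that this is impossible for uncoupled stationary dynamics with finite recall.

## Appendix

We use Hopf's theorem: for $m\ge2$, a continuous map from the boundary of an $m$-cube to the sphere $S^{m-1}$ extends continuously over the cube if and only if its degree is zero.

If the boundary map is Lipschitz, the extension can be taken Lipschitz. Indeed, approximate a continuous extension within $1/4$ by a Lipschitz map. Restore the boundary values by adding the radial extension of the boundary discrepancy, which is Lipschitz and has norm at most $1/4$. The result has norm at least $1/2$ and can be normalized.

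**Proof of Lemma 9.**

*(i) The background field.* For $\|x\|_\infty=1$, let $V(x)$ be the unit vector in the direction of
$$
-\big(x_1,\,(1-x_1)x_2,\,\dots,\,(1-x_1)x_m\big).
$$
The scalar product of this vector with $x$ is $-x_1^2-(1-x_1)\sum_{i>1}x_i^2<0$, so $V$ is well defined. Extend $V$ to $\mathbb R^m\setminus\{0\}$ so that it is constant on rays. Then $V(x)\cdot x<0$, and $V=-e_1$ on $\mathcal K\setminus\{0\}$. Moreover, $V$ is Lipschitz outside the interior of $Q_0$.

On $\partial Q_0$, the map $V$ is homotopic to $-x/\|x\|$, so its degree is $d:=(-1)^m$. On $\partial Q_z$ with $z\ne0$, its degree is zero.

*(ii) Facets.* Orient the common facet of $Q_z$ and $Q_{z+e_i}$ by the normal $e_i$. Collapsing its relative boundary to a point gives a sphere $S^{m-1}$. For each $i$ and each $j\in\{\pm1,\pm2\}$, fix a Lipschitz map $V_{i,j}$ from such a facet to $S^{m-1}$ that equals $-e_1$ on the relative boundary and has degree $j$.

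Given $\pi$, let $j$ be the net number of its steps from $z$ to $z+e_i$. On the corresponding facet, let $F_\pi$ be $V$ if $j=0$, and the translate of $V_{i,-dj}$ otherwise. Every crossed facet lies in $\mathcal K$, where $V=-e_1$, so these definitions agree where facets meet. By additivity of the degree, the degree of $F_\pi$ on $\partial Q_z$ is
$$
d\,\mathbf 1_{z=0}-d\,\big(\text{number of exits from }z-\text{number of entries into }z\big).
$$
This vanishes unless $z$ is the last vertex of $\pi$.

*(iii) Cubes.* On a cube whose facets all have $j=0$, put $F_\pi:=V$. The cube $Q_0$ is not of this kind. Every remaining cube is either $Q_0$ or is contained in $\mathcal K$. So, up to translation, only finitely many boundary maps occur on these cubes, over all admissible walks. For each such map, fix once and for all a Lipschitz extension to the cube, with values in $S^{m-1}$ if the degree is zero and in $\mathbb B(0,1)$ otherwise.

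The resulting map is continuous and uniformly Lipschitz on each cube, and hence on $\mathbb R^m$. Property 1 follows from the degree count. Property 2 holds because $F_\pi=V$ on unvisited cubes. Property 3 holds because the restriction of $F_\pi$ to a given cube depends only on the net numbers of crossings of that cube's facets. $\square$
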